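\documentclass[a4paper,10pt]{elsarticle}

\makeatletter
\def\ps@pprintTitle{%
  \def\@oddhead{}\def\@evenhead{}\def\@oddfoot{}\def\@evenfoot{}}
\makeatother

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\coal}{\mathfrak{X}}
\newcommand{\domain}{\mathcal{R}(\mathfrak{X})}
\newcommand{\proofpart}[1]{\par\medskip\noindent\emph{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\textit{#1}}}

\begin{document}

\begin{frontmatter}

\title{Sliding the grand coalition: A short proof and a correction of a
characterization of plurality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suzuki, Aleandri and Moretti (2025) brought Mill's method of agreement into
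social ranking. Their main theorem states that, on a finite set of at least
three individuals, plurality is the only coalitional social choice function
satisfying strong top-agreement, downward monotonicity and slide independence.
Their proof reads the last axiom as allowing classes below the top to be empty.
Under that reading, the present paper proves uniqueness with two slides. Ties
need no separate treatment, and downward monotonicity is not used. Under the
literal reading, in which every class is nonempty, the statement fails at
exactly one ranking: the axioms leave the choice free when all coalitions are
tied, and they force plurality at every other ranking.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section:introduction}

This paper gives a short proof of the link between Mill's method of agreement
\cite{Mill} and plurality that was found by Suzuki, Aleandri and Moretti
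\cite{SAM}. The setting is social ranking \cite{MorettiOzturk}, where individuals
are assessed from a ranking of the coalitions they can form. A
\textit{coalitional social choice function} (CSCF) \cite{Konieczny} selects some
individuals from each such ranking, and \textit{plurality} selects those who
belong to the largest number of top-ranked coalitions. Theorem~1 of \cite{SAM}
states that, with three or more individuals, plurality is the only CSCF
satisfying strong top-agreement (STAG), downward monotonicity (DMON) and slide
independence (SI).

The uniqueness proof in \cite{SAM} establishes two inclusions separately, using
four auxiliary rankings. For the first inclusion, the top class is cut into four
blocks, and all three axioms are applied. The second is divided into two cases,
one of which relies on the other and on the first inclusion. Our proof starts
from the fact that the grand coalition contains every pair of individuals, so
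that sliding it to the top leaves the \emph{whole} selected set unchanged. One
more slide then gives both inclusions at once.

The axiom SI has two readings, and we treat both. Under the \textit{wide}
reading, which the proof in \cite{SAM} uses, a class below the top may be empty.
The two slides then prove the theorem as stated, and they do so without DMON
(Theorem~\ref{theorem:wide}). Under the \textit{narrow} reading, which is the
literal one, all classes are nonempty. The statement is then false, because the
axioms do not determine the choice when all coalitions are tied
(Proposition~\ref{proposition:tied}). This is the only exception
(Theorem~\ref{theorem:narrow}). To show this, we supplement the two slides with
an argument for rankings in which the grand coalition is alone in a lower class.

Several ingredients come from earlier work. Raising a coalition that contains
two tied individuals $x$ and $y$, and cancelling coalitions of $x$ against
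coalitions of $y$, are both ideas of \cite{SAM}, where the raised coalition is
$\{x,y\}$. The same authors later characterized the relation-valued version of
plurality by SI, neutrality, a tops-only axiom and an agreement axiom
\cite[Theorem~3]{SAMindependence}. That proof also separates ties from strict
comparisons, and the family $\Delta$ below is the one it uses for strict
comparisons. A further characterization, on variable domains of coalitions,
rests on consistency \cite{SAMconsistency}. Finally, plurality is approval voting
with the top coalitions as ballots, and the plan of comparing one winner of the
unknown rule with one approval winner is borrowed from that literature; compare
the base theorem of Brandl and Peters \cite{BrandlPeters}. What we add is the
reduction by the grand coalition, which merges the cases, and the analysis of the
narrow reading. Our proofs use no result from these papers.

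Section~\ref{section:model} fixes the notation and the axioms.
Section~\ref{section:results} contains the results and their proofs, and
Section~\ref{section:conclusion} sums up.

\section{Model}\label{section:model}

\subsection{Basics}

We follow the notation of \cite{SAM}. The set $X$ of individuals is finite, with
$n:=|X|\geq 3$. A \textit{coalition} is a nonempty subset of $X$, the set $X$
itself is the \textit{grand coalition}, and $\coal$ is the set of coalitions. For
$\Delta\subseteq\coal$ and $x\in X$, put $\Delta[x]:=\{S\in\Delta\mid x\in S\}$.

A \textit{ranking} is a complete and transitive relation $\succsim$ on $\coal$,
and $\domain$ is the set of rankings. We write
$\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ to list the equivalence classes from
best to worst. The \textit{score} of $x$ is $x_1:=|\Sigma_1[x]|$. The ranking
with a single class, in which all coalitions are tied, is denoted by
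$\succsim^0$.

\begin{definition}
A \textit{CSCF} is a map $F\colon\domain\to\coal$; in particular, its values are
nonempty. \textit{Plurality} is the CSCF given by
\[
F^P(\succsim):=\{x\in X\mid x_1\geq y_1\text{ for all }y\in X\}.
\]
\end{definition}

\subsection{Mill's first canon and two further axioms}

The axioms refer to two ways of changing a ranking. First, for $S\in\coal$, we
call $\succsim'$ an \textit{$S$-deterioration} of $\succsim$ if the two rankings
agree on $\coal\setminus\{S\}$ and every $T\in\coal$ satisfies
\[
T\sim S\Rightarrow T\succsim' S
\qquad\text{and}\qquad
T\succ S\Rightarrow T\succ' S.
\]

Second, write $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$, where for this
definition empty terms may be inserted anywhere after $\Sigma_1$. Let $x,y\in X$
and $k_1\neq k_2$, and let $\Gamma\subsetneq\Sigma_{k_1}$ satisfy
$|\Gamma[x]|=|\Gamma[y]|$. Moving $\Gamma$ from $\Sigma_{k_1}$ into
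$\Sigma_{k_2}$ gives a ranking $\succsim'$, which we call an
\textit{$(x,y)$-slide} of $\succsim$. The slide is \textit{narrow} if
$\Sigma_{k_2}\neq\emptyset$. A narrow slide preserves the number of classes, and
it can be undone by a narrow slide.

\begin{definition}[\cite{SAM}]
A CSCF $F$ satisfies
\begin{itemize}
\item \textit{Strong Top-Agreement} (STAG) if $F(\succsim)=\bigcap\Sigma_1$
whenever $\bigcap\Sigma_1\neq\emptyset$;
\item \textit{Downward Monotonicity} (DMON) if $x\in F(\succsim)$ implies
$x\in F(\succsim')$ whenever $\succsim'$ is an $S$-deterioration of $\succsim$
and $x\notin S$;
\item \textit{wide} (respectively, \textit{narrow}) \textit{Slide Independence}
(SI) if, for every $(x,y)$-slide (respectively, narrow $(x,y)$-slide) $\succsim'$
of $\succsim$, the sets $F(\succsim)\cap\{x,y\}$ and $F(\succsim')\cap\{x,y\}$
are equal whenever both are nonempty.
\end{itemize}
\end{definition}

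STAG is a strong form of Mill's first canon: if the best coalitions have members
in common, then exactly these members are credited with the success. We apply SI
only through the following immediate consequence, valid for each $(x,y)$-slide
$\succsim'$ of $\succsim$ that the axiom covers:
\begin{equation}\label{equation:exchange}
y\in F(\succsim)\text{ and }x\in F(\succsim')
\quad\Longrightarrow\quad
x\in F(\succsim)\text{ and }y\in F(\succsim').
\end{equation}

Since equivalence classes are nonempty, the definition printed in \cite{SAM} is
literally narrow SI. Part~(ii) of the uniqueness proof there, however, applies
wide SI. Its Case~1 moves coalitions into $\Sigma_2$ even when $l=1$, and its
Case~2 removes $\{x,y\}$ from a class that may contain nothing else.

\begin{example}
Let $X=\{1,2,3\}$ and $\succsim:\{\{1\},\{2\}\}\succ\Sigma_2\succ\{X\}$, where
$\Sigma_2$ holds the other four coalitions. Moving the coalition $\{3\}$ into the
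last class is a narrow $(1,2)$-slide. Moving $X$ into the top class instead gives
a ranking $\succsim^*$ with two classes. Then $\succsim$ is an $(x,y)$-slide of
$\succsim^*$ for all $x$ and $y$, but not a narrow one.
\end{example}

\section{Results}\label{section:results}

\subsection{On the ranking in which all coalitions are tied}

We first show that the choice of reading matters.

\begin{proposition}\label{proposition:tied}
Let $F$ satisfy STAG, DMON and narrow SI. These axioms still hold after
$F(\succsim^0)$ is replaced by any of its nonempty subsets.
\end{proposition}

\begin{proof}
STAG does not apply to $\succsim^0$, and no narrow slide connects $\succsim^0$ to
another ranking. DMON could be lost only if $\succsim^0$ were an
$S$-deterioration of another ranking $\succsim$ with
$F(\succsim)\not\subseteq S$. But in such a ranking the coalitions other than $S$
are tied and none of them is above $S$. Its top class is therefore $\{S\}$, and
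STAG gives $F(\succsim)=S$.
\end{proof}

As $F^P(\succsim^0)=X$, the three axioms cannot single out plurality under the
narrow reading.

\subsection{Characterization of plurality under the wide reading}

The following is Theorem~1 of \cite{SAM}, with SI read as in the proof given
there.

\begin{theorem}\label{theorem:wide}
Plurality is the unique CSCF that satisfies STAG, DMON and wide SI. Uniqueness
already follows from STAG and wide SI.
\end{theorem}

\begin{proof}
\emph{Plurality satisfies the axioms:}

\step{On STAG.} We have $x_1\leq|\Sigma_1|$, with equality exactly when
$x\in\bigcap\Sigma_1$.

\step{On SI.} If $F^P(\succsim)\cap\{x,y\}$ is nonempty, it is determined by the
sign of $x_1-y_1$. An $(x,y)$-slide preserves this difference, since the new top
class is $\Sigma_1$, $\Sigma_1\setminus\Gamma$ or $\Sigma_1\cup\Gamma$.

\step{On DMON.} Let $x\in F^P(\succsim)$ and $x\notin S$. Some top coalition
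contains $x$, and so differs from $S$. Hence the top class of an
$S$-deterioration is $\Sigma_1$ or $\Sigma_1\setminus\{S\}$. The score of $x$ is
unchanged and no score rises.

\proofpart{Uniqueness:} Let $F$ satisfy STAG and wide SI, and let $\succsim$ be a
ranking.

\step{First slide.} If $X\notin\Sigma_1$, move $X$ into the top class and call
the result $\succsim^*$. Moving $X$ back is an $(x,y)$-slide for every $x$ and
$y$. Applying \eqref{equation:exchange} to all $y\in F(\succsim^*)$ and
$x\in F(\succsim)$, we get $F(\succsim^*)=F(\succsim)$. Also
$F^P(\succsim^*)=F^P(\succsim)$, because every score rises by one. We may
therefore assume that $X\in\Sigma_1$.

\step{Second slide.} Take any $x\in F^P(\succsim)$ and $y\in F(\succsim)$. Since
$x_1\geq y_1$, we can choose
\[
\Delta\subseteq\Sigma_1[x]\setminus\Sigma_1[y]
\quad\text{with}\quad|\Delta|=x_1-y_1.
\]
Keep $\Delta\cup\{X\}$ at the top and move the rest of $\Sigma_1$ into $\Sigma_2$
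(an empty term if $l=1$). Each of $x$ and $y$ lies in $y_1-1$ of the moved
coalitions, so the result $\succsim'$ is an $(x,y)$-slide. By STAG,
\[
F(\succsim')=\bigcap\bigl(\Delta\cup\{X\}\bigr)\ni x.
\]
Now \eqref{equation:exchange} gives $x\in F(\succsim)$ and $y\in F(\succsim')$.
No member of $\Delta$ contains $y$, so $\Delta=\emptyset$, that is,
$y\in F^P(\succsim)$. As $x$ and $y$ were arbitrary, $F(\succsim)=F^P(\succsim)$.
\end{proof}

\subsection{Characterization under the narrow reading}

We now determine all CSCFs that satisfy the axioms as they are printed in
\cite{SAM}.

\begin{theorem}\label{theorem:narrow}
A CSCF $F$ satisfies STAG, DMON and narrow SI if and only if it agrees with $F^P$
at every ranking other than $\succsim^0$.
\end{theorem}

\begin{proof}
\emph{The `if' part:} Plurality satisfies the axioms and $F^P(\succsim^0)=X$, so
Proposition~\ref{proposition:tied} applies.

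\proofpart{The `only if' part:} Call $X$ \textit{isolated} if $\Sigma_k=\{X\}$
for some $k\geq 2$. If $l\geq2$ and $X$ is not isolated, both slides in the proof
of Theorem~\ref{theorem:wide} are narrow. Hence
\begin{equation}\label{equation:regular}
F(\succsim)=F^P(\succsim)
\quad\text{whenever $l\geq2$ and $X$ is not isolated.}
\end{equation}
It remains to treat a ranking $\succsim$ in which $X$ is isolated. Fix
$x\in F^P(\succsim)$. We show that (i) $F(\succsim)\subseteq F^P(\succsim)$ and
(ii) $x\in F(\succsim)$.

\step{Proof of (i).} Suppose that $y\in F(\succsim)$ and $y_1<x_1$. Then the
family $\Delta$ above is nonempty, so the second slide can be made without $X$:
move $\Sigma_1\setminus\Delta$ into $\Sigma_2$. After this narrow $(x,y)$-slide,
STAG selects $x$ but not $y$, contradicting \eqref{equation:exchange}.

\step{Proof of (ii).} Raise into $\Sigma_2$, one at a time, the coalitions below
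$\Sigma_2$ that omit $x$. The top class does not change, and each step is undone
by an $S$-deterioration with $x\notin S$. By DMON, it suffices to show that $x$
is selected at the final ranking. So we may assume that every coalition omitting
$x$ lies in $\Sigma_1\cup\Sigma_2$ and, by \eqref{equation:regular}, that $X$ is
still isolated.

Take $y\in F(\succsim)$; if $y=x$, we are done. Otherwise it is enough to find an
$(x,y)$-slide $\succsim'$ that moves a nonempty family $\Gamma$ into the class of
$X$ and keeps $x$ a plurality winner. Such a slide is narrow, so
\eqref{equation:regular} gives $x\in F(\succsim')$, and
\eqref{equation:exchange} gives $x\in F(\succsim)$.

Pick $z\in X\setminus\{x,y\}$. If $\{z\}$ is not alone in its class, take
$\Gamma:=\{\{z\}\}$; this preserves the score of $x$ and raises no score. If
$\{z\}$ is alone, then $\Sigma_2=\{\{z\}\}$, because $\Sigma_1$ has a member
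containing $x$. In that case $\Sigma_1$ holds all $2^{n-2}$ coalitions that
contain $y$ but not $x$. Since $x_1\geq y_1$, it also holds all $2^{n-2}$
coalitions that contain $x$ but not $y$. Thus $\{x\}$, $X\setminus\{x\}$ and
$\{y\}$ are three distinct members of $\Sigma_1$. Take
$\Gamma:=\{\{x\},X\setminus\{x\}\}$, which lowers every score by one.
\end{proof}

The use of DMON in the last proof cannot be avoided.

\begin{proposition}\label{proposition:dmon}
Some CSCF satisfies STAG and narrow SI but differs from $F^P$ at a ranking other
than $\succsim^0$.
\end{proposition}

\begin{proof}
Fix distinct $a,b\in X$ and a ranking $\succsim^1$ whose top class is
$\{\{a\},\{b\}\}$ and whose other classes have one coalition each. Let
$G(\succsim^1):=\{a\}$, and let $G$ agree with $F^P$ elsewhere. Then $G$
satisfies STAG, which does not apply to $\succsim^1$. Since narrow slides are
reversible, SI needs checking only for narrow $(x,y)$-slides $\succsim'$ of
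$\succsim^1$ with $x\neq y$ and $\Gamma\neq\emptyset$. There are two
possibilities. If $\Gamma=\{\{a\}\}$, then $a\notin\{x,y\}$, so
$G(\succsim^1)\cap\{x,y\}=\emptyset$. If $\Gamma=\{\{b\}\}$, then
$G(\succsim')=\{a\}=G(\succsim^1)$.
\end{proof}

The independence of DMON from the other two axioms, asserted in
\cite[Proposition~2]{SAM}, therefore holds under the narrow reading and fails
under the wide one. The rule $F^*$ offered there as a witness violates SI under
both. It selects $\bigcap\Sigma_1$ when this set is nonempty, and it selects $X$
when this set is empty and $l|\Sigma_1|$ is odd. Take $X=\{1,2,3\}$, $l=3$ and
$\Sigma_1=\{\{1\},\{2\},\{1,2\}\}$. Moving the coalition $\{2\}$ into $\Sigma_2$
is a narrow $(1,3)$-slide, yet it changes the value of $F^*$ from $X$ to $\{1\}$.

\section{Conclusion}\label{section:conclusion}

Once the grand coalition is in the top class, a single slide compares an
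arbitrary plurality winner with an arbitrary selected individual, whether or not
their scores are equal. Under wide SI, this yields the characterization in
\cite{SAM} from two of its three axioms. Under narrow SI, the same argument covers
every ranking with at least two classes in which the grand coalition is not
isolated. DMON settles the isolated case, and the choice when all coalitions are
tied remains free. The literal statement of \cite{SAM} thus becomes true on
adding the single requirement $F(\succsim^0)=X$.

\end{document}
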